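# A short proof of posterior concentration for approximate Bayesian computation with pre-filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-filtering lowers the cost of approximate Bayesian computation (ABC) by screening parameters with a cheap simulator, but it changes the target distribution. Cao, Wang and Zhou (2026) showed that the new target still concentrates at the true parameter. We give a short, self-contained proof of this property, with the same rate as for unfiltered ABC. It uses two pointwise bounds on the high-fidelity acceptance probability and one identity for the normalizing constant. When the false rejection rate stays away from one, no further hypothesis on the low-fidelity simulator is needed. Three toy examples explain the role of the assumptions.

## 1 Introduction

Many statistical models are easy to simulate although their likelihood cannot be evaluated. Approximate Bayesian computation (Pritchard et al., 1999; Beaumont et al., 2002) handles such models by keeping the parameters whose simulated data fall near the observations. Frazier et al. (2018) proved that the resulting posterior concentrates at the true parameter, and gave a rate.

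Most ABC simulations are discarded, so several methods try to reject a parameter before paying for them. Picchini (2014) moved part of the Metropolis–Hastings test ahead of the simulation. Everitt and Rowińska (2021) screened proposals with a cheap simulator. Prescott and Baker (2020) combined low-fidelity (LF) and high-fidelity (HF) runs into an unbiased weight. Other screens alter the target, and concentration must then be proved again. Cao et al. (2025) did this for a Gaussian process screen. Theorem 1 of Cao et al. (2026) does it for a screen built from LF simulations.

In this paper we give a short proof of the latter result. A filter can only reduce the unnormalized posterior mass of a set, and it multiplies the normalizing constant by exactly $1-a_L$, where $a_L$ is the false rejection rate. The LF simulator therefore needs no analysis of its own, and the HF simulator is handled by one triangle inequality. The proof invokes neither the theorem of Frazier et al. nor any result of Cao et al.

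The theorem of Cao et al. (2026) refers to an Assumption S.4 in a supplement that was not available to us. We therefore prove a bound valid for every LF simulator, and deduce the unfiltered rate under either of two explicit conditions. Section 3.3 relates these conditions to the original statement.

Section 2 recalls the large-sample setting. Section 3 defines the filtered posterior and states the theorem. Section 4 contains the examples, and Section 5 discusses the relation to earlier proofs. The proofs are in Appendix S.1.

## 2 Preliminaries

### 2.1 Approximate Bayesian computation

Let $\Pi$ be a prior on $\Theta\subset\mathbb R^k$ with density $\pi$, and let $P_\theta$ be the law of an HF data set of size $T$. The observation $y$ has law $P_0=P_{\theta_0}$. For a summary statistic $S$ and a metric $d$, put $\Delta(x,y)=d(S(x),S(y))$. The acceptance probability and the ABC posterior at tolerance $\varepsilon$ are

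$$
p_\varepsilon(\theta)=P_\theta\{\Delta(x,y)\le\varepsilon\},\qquad 
\Pi_\varepsilon(A)=\frac{\int_A p_\varepsilon\,d\Pi}{\int p_\varepsilon\,d\Pi}.
$$

Dependence on $y$ and $T$ is suppressed.

### 2.2 Posterior concentration

We work under Assumptions 1–3 of Frazier et al. (2018). They involve a non-random map $b$, the large-sample limit of the summary. Write

$$r(\theta)=d(b(\theta),b(\theta_0)),$$

and let $\xi_0>0$ be a sufficiently small constant.

**Assumption 1.** There are a finite function $c\ge0$ with $\bar c=\int c\,d\Pi<\infty$, and non-increasing functions $\rho_T$ with $\rho_T(u)\to0$ for each $u>0$, such that

$$P_\theta\{d(S(x),b(\theta))>u\}\le c(\theta)\rho_T(u)\qquad(\theta\in\Theta,\ u>0).$$

In addition, either (i) $c$ is bounded on $\{r\le\xi_0\}$, or (ii) $\int c^{1+a}d\Pi<\infty$ for some $a>0$.

**Assumption 2.** There are $C,D>0$ such that $\Pi\{r\le\xi\}\ge C\xi^D$ for $0<\xi\le\xi_0$.

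**Assumption 3.** The map $b$ is continuous and injective, and there are $L,\alpha>0$ such that $\|\theta-\theta_0\|\le Lr(\theta)^\alpha$ on an open neighbourhood $V$ of $\theta_0$.

We understand this identification condition to include

$$r_0:=\inf_{\theta\notin V}r(\theta)>0. \tag{1}$$

This is automatic if $\Theta$ is compact, or if $V=\Theta$, in which case $r_0=\infty$.

Call a sequence of tolerances $\varepsilon_T\in(0,\xi_0]$ *admissible* if

$$
\rho_T(\varepsilon_T/3)\to0\ \text{ in case (i)},\qquad 
\rho_T(\varepsilon_T/3)^{1+a}=o(\varepsilon_T^D)\ \text{ in case (ii)}. \tag{2}
$$

In both cases $\rho_T(\varepsilon_T/3)\to0$, and every constant sequence is admissible. Restrictions of this form go back to the argument of Frazier et al. Their theorem does not list (1) or (2), but Section 4 shows that neither can be omitted, even without a filter.

Posterior concentration has two forms in that paper. The *qualitative form*, which is also the definition in Cao et al. (2025), says that for each $\delta>0$ and a suitable tolerance, the posterior mass of $\{\|\theta-\theta_0\|>\delta\}$ is $o_P(1)$. The *rate form* says that, with $P_0$-probability tending to one, the sets $\{r>\lambda_T\}$ and $\{\|\theta-\theta_0\|>L\lambda_T^\alpha\}$ have posterior mass $O(1/M)$, where

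$$\lambda_T=4\varepsilon_T/3+\rho_T^{-1}(\varepsilon_T^D/M). \tag{3}$$

Here $\rho_T^{-1}(t)=\inf\{u>0:\rho_T(u)\le t\}$.

## 3 Pre-filtering for a multi-fidelity simulation model

We first describe the sampler and its target, then state the theorem and examine its hypothesis on the filter.

### 3.1 The pre-filtering sampler

The sampler of Cao et al. (2026) draws $\theta$ from a proposal density $q$ that is positive wherever $\pi$ is. It generates LF data sets $\tilde x_1,\dots,\tilde x_{n_L}$. Only if one of them has discrepancy below $\tilde\varepsilon$ does it generate HF data sets $x_1,\dots,x_{n_H}$. All simulations are independent given $\theta$, and the draw receives weight

$$
W=\frac{\pi(\theta)}{q(\theta)}\;\mathbb I\Big\{\min_j\Delta(\tilde x_j,y)<\tilde\varepsilon\Big\}\sum_{j=1}^{n_H}\mathbb I\{\Delta(x_j,y)\le\varepsilon\}.
$$

Let $\tilde p_{\tilde\varepsilon}(\theta)$ be the probability that one LF run has discrepancy below $\tilde\varepsilon$. Then $\theta$ passes the filter with probability

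$$Q(\theta)=1-(1-\tilde p_{\tilde\varepsilon}(\theta))^{n_L}\in[0,1].$$

**Proposition 1** (Cao et al., 2026). *Suppose $Z=\int p_\varepsilon Q\,d\Pi>0$. As the number of independent draws grows, the normalized weight of a measurable set $A$ converges almost surely to*

$$\Pi_{\varepsilon,\tilde\varepsilon}(A)=\frac1Z\int_A p_\varepsilon Q\,d\Pi. \tag{4}$$

### 3.2 Theoretical property

The false rejection rate is $a_L=\int(1-Q)\,d\Pi_\varepsilon$. By its definition,

$$Z=\int p_\varepsilon\,w\,d\Pi\qquad\text{both for } w=Q \text{ and for the constant } w=1-a_L. \tag{5}$$

Each choice of $w$ leads to a sufficient condition for concentration. Let $B=\{r\le\varepsilon_T/3\}$. The threshold $\tilde\varepsilon$ and the number $n_L$ may depend on $T$ and $y$.

**Assumption 4.** There are constants $a_0<1$ and $m_0>0$ such that, with $P_0$-probability tending to one, at least one of the following holds:

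$$\text{(a)}\quad a_L\le a_0,\qquad\qquad\text{(b)}\quad\int_BQ\,d\Pi\ge m_0\varepsilon_T^D.$$

Condition (a) asks the filter to keep a fixed share of the ABC posterior. Condition (b) asks it to keep enough prior mass near $\theta_0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $(\varepsilon_T)$ be admissible. There are constants $K_0$ and $K$ such that the following hold with $P_0$-probability tending to one, simultaneously for all $u>0$, with $\lambda=4\varepsilon_T/3+u$.*

*(i) For every LF simulator and all $\tilde\varepsilon,n_L$ with $a_L<1$,*

$$\Pi_{\varepsilon_T,\tilde\varepsilon}\{r>\lambda\}\le\frac{K_0}{1-a_L}\,\frac{\rho_T(u)}{\varepsilon_T^D}.$$

*(ii) Under Assumption 4,*

$$\Pi_{\varepsilon_T,\tilde\varepsilon}\{r>\lambda\}\le K\,\frac{\rho_T(u)}{\varepsilon_T^D}.$$

*(iii) Under Assumption 3, if $\lambda<r_0$, the same bounds hold for the set $\{\|\theta-\theta_0\|>L\lambda^\alpha\}$.*

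Both forms of posterior concentration follow from (ii) and (iii) by choosing $u$.

**Rate form.** Let $u$ decrease to $\rho_T^{-1}(\varepsilon_T^D/M)$. The set $\{r>\lambda_T\}$ then has mass at most $K/M$, and so does $\{\|\theta-\theta_0\|>L\lambda_T^\alpha\}$ once $\lambda_T<r_0$. The radius is exactly the unfiltered radius (3).

**Qualitative form.** Given $\delta>0$, take any constant $\varepsilon\le\xi_0$ with $2\varepsilon<r_0$ and $L(2\varepsilon)^\alpha\le\delta$, and put $u=2\varepsilon/3$. The mass of $\{\|\theta-\theta_0\|>\delta\}$ is at most $K\rho_T(u)/\varepsilon^D\to0$. A small fixed $u$ gives the same conclusion for any admissible $\varepsilon_T\to0$ such that $\rho_T(u)=o(\varepsilon_T^D)$ for each $u>0$.

### 3.3 Assessment of the low-fidelity condition

Assumption 1 of Cao et al. (2026) posits a threshold $\tilde\varepsilon$ and a constant $a_0\in(0,1)$, but its printed inequality, $a_L<1$, does not involve $a_0$. There are two ways to read it.

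If it means $a_L\le a_0$ with $a_0$ independent of $T$, then it is condition (a). Theorem 1 then gives their conclusion without using Assumption S.4 at all. This reading agrees with their adaptive algorithm, which tunes $\tilde\varepsilon$ to keep an estimate of $a_L$ at a level such as $0.001$. Moreover, a threshold satisfying (a) exists for every LF simulator: as $\tilde\varepsilon\to\infty$ we have $Q\to1$ pointwise, so $a_L\to0$ by dominated convergence.

If it means only $a_L<1$, part (i) still applies. Section 4.1 shows that concentration then needs a further hypothesis to stop the filter from discarding the neighbourhood of $\theta_0$. Besides (a), each of the following is enough, with constants independent of $T$.

1. $\int_B(1-Q)\,d\Pi\le\gamma\,\Pi(B)$ for some $\gamma<1$. By Assumption 2, this gives (b) with $m_0=(1-\gamma)C3^{-D}$. When $Q$ is an indicator, it is the screening condition in Assumption 2 of Cao et al. (2025).
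2. $Q\ge q_0$ on $B$, or $\tilde p_{\tilde\varepsilon}\ge q_0$ on $B$, for some $q_0>0$. This implies item 1, since $Q\ge\tilde p_{\tilde\varepsilon}$.
3. For $\theta\in B$, the LF summary lies within $s_T$ of $b(\theta)$ with probability at least $q_0$, and $\tilde\varepsilon>s_T+2\varepsilon_T/3$. By the triangle inequality, this implies item 2 on the event $d(S(y),b(\theta_0))\le\varepsilon_T/3$, whose probability tends to one.

We have not been able to check the wording of Assumption S.4 against this list. Inequality (S.2) below shows that any other hypothesis bounding $Z$ below by a constant multiple of $\varepsilon_T^D$ would serve equally well.

## 4 Toy examples

These examples concern the hypotheses and play no part in the proof. In each, the prior is uniform, $d$ is Euclidean, $\theta_0=0$, $\varepsilon_T=1/T$, and Assumption 2 holds with $D=1$. We write $[t]$ for $t$ rounded away from zero to a multiple of $T^{-2}$, with $[0]=0$. In all three, $S(y)=0$ almost surely.

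### 4.1 A filter that misses the true parameter

Let $\Theta=[-1,1]$ and $b(\theta)=\theta$. Let $S(x)=0$ with probability $e^{-T}$, and $S(x)=[\theta]$ otherwise. Assumptions 1–3 and conditions (1) and (2) hold, with $c=1$ and

$$\rho_T(u)=\rho_T^*(u):=e^{-T}+\mathbb I\{u<T^{-2}\}.$$

Take the LF summary to be $\theta-3/4$ and $\tilde\varepsilon=1/4$, so that $Q$ is the indicator of $(1/2,1)$. Since $p_\varepsilon>0$ everywhere, $a_L<1$ for every $T$. Yet the filtered posterior gives full mass to $(1/2,1)$. Thus $a_L<1$ alone does not imply concentration.

### 4.2 A tolerance that is too small

Modify the previous model by replacing $[\theta]$ with $2/T$ when $0<|\theta|\le1/T$, and let $Q\equiv1$. Now $p_{\varepsilon_T}(\theta)=e^{-T}$ for all $\theta\ne0$, so the posterior equals the prior. Assumption 1 holds in both of its forms:

- Case (i) holds with $c=1$ and $\rho_T(u)=\rho_T^*(u)+\mathbb I\{u<3/T\}$.
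- Case (ii) holds with $a=1/2$, $c(\theta)=|\theta|^{-1/2}$, $c(0)=1$ and $\rho_T(u)=\rho_T^*(u)+T^{-1/2}\,\mathbb I\{u<3/T\}$.

In both cases the radius (3) is $O(1/T)$, so the rate form fails. In the second, it fails even though $\rho_T(\varepsilon_T/3)\to0$. Neither half of (2) can therefore be dropped.

### 4.3 A limit map that returns to its true value

Let $\Theta=(-\pi,\pi)$, $b(\theta)=(\sin\theta,\sin2\theta)$, $S(x)=([\sin\theta],[\sin2\theta])$ and $Q\equiv1$. Assumption 1 and condition (2) hold with $c=1$ and $\rho_T(u)=\mathbb I\{u<2T^{-2}\}$. The map $b$ is continuous and injective, and $|\theta|\le(\pi/2)r(\theta)$ on $V=(-\pi/2,\pi/2)$.

The reflection $\theta\mapsto\pi\operatorname{sgn}(\theta)-\theta$ preserves both the prior and $\|S(x)\|$. Hence half of the posterior mass lies outside $V$, whatever the tolerance. So (1) cannot be dropped.

## 5 Discussion

The closest earlier argument is that of Frazier et al. (2018), which Bernton et al. (2019) adapted to the Wasserstein distance. The division of the tolerance into thirds, the separate treatment of numerator and denominator, and the radius (3) all come from Frazier et al. Condition (b) is modelled on Cao et al. (2025). The target (4), the quantity $a_L$ and the concentration statement are due to Cao et al. (2026), and the factor $1/(1-a_L)$ already appears in their $L_1$ error bound.

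The simplification offered here is to keep the HF estimates pointwise in $\theta$ and to bring in the filter only at the end, through (5). Pointwise bounds can be integrated against any weight, so no estimate has to be repeated with $Q$ inside it. The two cases of Assumption 1 reduce to deleting one set of negligible prior mass.

The proof uses nothing about the form of $Q$ beyond $0\le Q\le1$. It therefore also covers cascades of several LF simulators, and the Gaussian process screen of Cao et al. (2025) with a uniform kernel. Like the original theorem, it concerns the target distribution and does not bound the Monte Carlo error of a finite run.

## Appendix S.1: Proofs

### Proof of Proposition 1

Conditional independence gives $E[W\,\mathbb I\{\theta\in A\}]=n_H\int_Ap_\varepsilon Q\,d\Pi<\infty$. Apply the strong law of large numbers to $A$ and to $\Theta$, and divide. $\square$

### Proof of Theorem 1

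Write $\varepsilon=\varepsilon_T$ and put

$$A=\{r>4\varepsilon/3+u\},\qquad G=\{\theta\in B:\ c(\theta)\rho_T(\varepsilon/3)\le1/2\}.$$

By (2), $\Pi(B\setminus G)=o(\varepsilon^D)$. Indeed, in case (i) this set is empty for large $T$, and in case (ii) Markov's inequality bounds its mass by $\{2\rho_T(\varepsilon/3)\}^{1+a}\int c^{1+a}d\Pi$.

Outside an event of $P_0$-probability at most $c(\theta_0)\rho_T(\varepsilon/3)\to0$, we have $d(S(y),b(\theta_0))\le\varepsilon/3$. The triangle inequality then gives

$$|\Delta(x,y)-r(\theta)|\le\varepsilon/3+d(S(x),b(\theta)).$$

Acceptance at $\theta\in A$ forces the last distance to exceed $u$, and rejection at $\theta\in B$ forces it to exceed $\varepsilon/3$. By Assumption 1,

$$p_\varepsilon\le c\,\rho_T(u)\ \text{ on }A,\qquad p_\varepsilon\ge1/2\ \text{ on }G. \tag{S.1}$$

Insert the first bound in (4), using $Q\le1$, and the second in (5). For both $w=1-a_L$ and $w=Q$,

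$$\Pi_{\varepsilon,\tilde\varepsilon}(A)\le\frac{\bar c\,\rho_T(u)}{Z}\le\frac{2\bar c\,\rho_T(u)}{\int_Gw\,d\Pi}. \tag{S.2}$$

For large $T$, Assumption 2 gives $\Pi(G)\ge C(\varepsilon/3)^D/2$. Taking $w=1-a_L$ proves (i) with $K_0=4\cdot3^D\bar c/C$, and hence (ii) under (a). Under (b), take $w=Q$ and use

$$\int_GQ\,d\Pi\ge m_0\varepsilon^D-\Pi(B\setminus G)\ge m_0\varepsilon^D/2$$

for large $T$. Thus (ii) holds with $K=\max\{K_0/(1-a_0),\,4\bar c/m_0\}$. These lower bounds also show that the normalizing constants are positive.

For (iii), if $r(\theta)\le\lambda<r_0$, then $\theta\in V$, and so $\|\theta-\theta_0\|\le L\lambda^\alpha$. $\square$
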